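# Estimating entropy production in high dimensions without learning currents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The short-time thermodynamic uncertainty relation gives the exact entropy production rate $\sigma$ of Langevin dynamics once the optimal current has been learned. We show that this learning can require exponentially many data in the dimension $d$, and that it can be avoided at the price of a constant factor. We consider stationary overdamped dynamics in $\mathbb R^d$ with a known constant diffusion matrix and an unknown smooth, globally Lipschitz drift. For such systems, $\sigma$ is bounded from below by a Green–Kubo integral $G$ of the vorticity of the drift. If trajectories driven by the same noise converge exponentially in mean square, we also prove an exact Green–Kubo formula for $\sigma$ and the two-sided bound $G/2\le\sigma\le 38K^2G$. Here $K$ is a condition number, and $d$ does not appear. Under the same condition, an explicit time-symmetric statistic of finely sampled positions estimates $G$ to accuracy $\varepsilon$ from a number of data points polynomial in $d$, $K$ and $1/\varepsilon$. For independent heat baths, $G$ is a sum of nonnegative terms, each measurable from only two coordinates. Finally, we construct systems on which this estimator works with polynomial data, while learning a useful current or the direction of time requires exponentially many.

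## I. Introduction

The entropy production rate $\sigma$ measures how far a steady state is from equilibrium [1], and inferring it from trajectories is a central task of stochastic thermodynamics. A widely used tool is the thermodynamic uncertainty relation (TUR) [2]. For a current $j_c$ with coefficient field $c(x)$, averaged over a time $\tau$, it reads

$$
\sigma\ \ge\ \frac{2\langle j_c\rangle^2}{\tau\,\mathrm{Var}(j_c)} .\tag{1}
$$

Otsubo, Ito, Dechant and Sagawa [3] proved that, for Langevin dynamics, the best $c$ gives equality as $\tau\to0$. They then learned $c$ from data; see also Refs. [4–6]. Related methods learn the force [7] or a function that distinguishes forward from reversed trajectories [8].

These methods fit a function on the state space. Reference [3] observed much slower convergence in five dimensions than in two, and studied scalability numerically up to fifteen. This leaves a basic question open. Can the dissipation of a nonlinear system with many degrees of freedom be bounded on both sides from a polynomial amount of data, without a model for the forces?

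Existing results that avoid fitting a function do not settle this. Correlation asymmetries give lower bounds [9], but no matching upper bounds. The upper bounds of Ref. [10] require information about the forces or temperatures. The variance sum rule [11] and its force-free version [12] are closest to our purpose. They write $\sigma$ as a traffic term, obtained from short-time correlations, plus the Fisher information of the stationary density. The latter is computed by learning the gradient of the log-density. The traffic term alone is a lower bound, but it can be negative out of equilibrium [12].

In this paper, we answer the question for stable systems with additive noise, up to a factor that depends only on a condition number. The relevant quantity is the time-integrated autocorrelation $G$ of the vorticity of the drift. We prove three results.

1. For a smooth Lipschitz drift, $G$ gives a lower bound on $\sigma$. If the noisy flow is exponentially stable, it also gives an upper bound with a dimension-free constant. The two bounds approach each other when the Jacobian of the drift is close to a negative multiple of the identity (Theorem 1).
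2. Given a Poincaré inequality, which follows from stability, $G$ can be estimated from polynomially many positions (Theorem 2). The vorticity is probed as the trajectory passes, so no region needs to be visited twice.
3. For some stable systems, every learned current captures a vanishing fraction of $\sigma$ until the data are exponentially long. Learned classifiers cannot tell the direction of time either (Theorem 3).

Several ingredients have precedents. The curl of the drift is the cycle affinity of a diffusion [13]. It is also one of the local characteristics that govern its bridges [14], and enclosed areas are established indicators of irreversibility [15]. Our exact formula is a nonreversible relative of the Helffer–Sjöstrand representation [16], with vorticity transported by a stochastic flow as in Ref. [17]. To our knowledge, the formula itself, the dimension-free comparison and the separation between polynomial and exponential data are new.

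Section II derives the relations between $\sigma$ and $G$. Section III presents the estimator, and Sec. IV constructs the systems in which currents cannot be learned. Section V gives concluding remarks. Appendix A supplies the operator-theoretic details, and Appendix B proves the error bound.

## II. Vorticity relations for the entropy production rate

### A. Setup and statement

We consider the stationary Langevin process

$$
dX_t=b(X_t)\,dt+\sqrt2\,dW_t,\qquad X_t\in\mathbb R^d,\quad d\ge2 .\tag{2}
$$

Any known constant, positive definite diffusion matrix reduces to this form by a linear change of coordinates. We write $Db$ for the Jacobian of $b$ and assume the following throughout.

**(A)** The drift is smooth, its derivatives of all orders $\ge1$ are bounded, and $\|Db(x)\|\le M$ in operator norm. The stationary density $\mu$ has finite moments of all orders.

The bounds on higher derivatives never enter our estimates. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the inner product and norm of $L^2(\mu)$. With the mean local velocity $v=b-\nabla\ln\mu$, the entropy production rate is $\sigma=\|v\|^2$.

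For a vector field $\omega$, put $(\operatorname{curl}\omega)_{ij}=\partial_i\omega_j-\partial_j\omega_i$. Antisymmetric matrices carry the product $h\cdot h'=\sum_{i<j}h_{ij}h'_{ij}$. The vorticity is

$$
\Omega=\operatorname{curl}b=\operatorname{curl}v .
$$

For $\lambda>0$ we define

$$
G_\lambda=\int_0^\infty e^{-\lambda t}\,\mathbb E\big[\Omega(X_0)\cdot\Omega(X_t)\big]\,dt .\tag{3}
$$

The upper bound needs a stability condition. Let $J_t(x)=\partial X_t/\partial x$ be the Jacobian of the solution started at $x$, with the noise held fixed.

**(S)** There are $C_0,m>0$ such that $\mathbb E\|J_t(x)\|^2\le C_0^2e^{-2mt}$ for all $x$ and $t\ge 0$.

We call $K=C_0M/m$ the condition number. Since $J_0=I$ and $\|J_t\|\ge e^{-Mt}$, we have $1\le C_0\le K$.

Condition (S) holds for every stable linear system. It holds with $C_0=1$ if $(x-y)\cdot(b(x)-b(y))\le-m|x-y|^2$. It also covers bead chains with uniformly convex anharmonic springs of bounded stiffness, coupled to baths at arbitrary temperatures. In that case, rescaling to the form (2) multiplies $K$ by at most the ratio of the extreme temperatures.

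**Theorem 1.** *Assume (A).*

*(a) For every $\lambda>2M$,*

$$
\sigma\ \ge\ \Big(1-\frac{2M}{\lambda}\Big)G_\lambda .\tag{4}
$$

*(b) If (S) holds, then*

$$
\sigma=\int_0^\infty\mathbb E\big[\Omega(X_0)\cdot J_t^{\mathsf T}\Omega(X_t)J_t\big]\,dt ,\tag{5}
$$

*and $G=G_{4M}$ satisfies*

$$
\tfrac12\,G\ \le\ \sigma\ \le\ 38K^2\,G .\tag{6}
$$

*(c) If $\|Db(x)+\frac\lambda2I\|\le\eta\frac\lambda2$ for all $x$, with $0\le\eta<1$, then*

$$
(1-\eta)\,G_\lambda\ \le\ \sigma\ \le\ \frac{G_\lambda}{1-\eta}.\tag{7}
$$

As a check, for a linear drift in two dimensions Eq. (5) gives $\sigma=\Omega_{12}^2/|\operatorname{tr}Db|$. For the two-beads model with unit stiffness and friction, this equals $(T_h-T_c)^2/(4T_hT_c)$, the known value [3, 4].

### B. Transport of the vorticity

Let $L=\nabla^2+b\cdot\nabla$ be the generator and $P_t$ its semigroup, both acting componentwise. Stationarity gives the energy identity

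$$
-\langle f,Lf\rangle=\|\nabla f\|^2 .\tag{8}
$$

The flow transports vector fields $\omega$ and antisymmetric matrix fields $h$ by

$$
Q_t\omega(x)=\mathbb E_x\big[J_t^{\mathsf T}\omega(X_t)\big],\qquad
Q_th(x)=\mathbb E_x\big[J_t^{\mathsf T}h(X_t)J_t\big].
$$

These are averaged pullbacks of differential forms, so $\operatorname{curl}Q_t=Q_t\operatorname{curl}$. Their generators are

$$
\mathcal L\omega=L\omega+(Db)^{\mathsf T}\omega,\qquad
\mathcal Lh=Lh+Bh,\qquad Bh:=(Db)^{\mathsf T}h+h\,Db .
$$

Both have the same domain as $L$, and $\|B\|\le2M$.

Our starting point is the identity

$$
\langle v,-\mathcal L\omega\rangle=\langle\Omega,\operatorname{curl}\omega\rangle .\tag{9}
$$

To prove it, let $\omega$ be smooth and compactly supported, and put $h=\operatorname{curl}\omega$. Direct differentiation gives

$$
(\mathcal L\omega)_i=\partial_i(\nabla\cdot\omega+b\cdot\omega)+\sum_j(\partial_j+b_j)h_{ji}.
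$$

The first term is orthogonal to $v$ because $\nabla\cdot(\mu v)=0$. Integrating the second by parts, we obtain

$$
\langle v,\mathcal L\omega\rangle=\int\mu\sum_{i,j}\big(-\partial_jv_i+v_iv_j\big)h_{ji}\,dx=-\langle\Omega,h\rangle .
$$

The term $v_iv_j$ drops out by antisymmetry. Because of this cancellation, the size of $v$, which can grow with $d$, does not enter the bounds below. Equation (9) extends to the whole domain of $L$ by Appendix A.

Now suppose that $\alpha\ge0$ and that $e^{-\alpha t}\|Q_t\|$ decays exponentially on vector fields. Set

$$
\omega=(\alpha-\mathcal L)^{-1}v,\qquad h=\operatorname{curl}\omega .
$$

Since the curl commutes with $Q_t$, the field $h$ lies in the domain of $L$ and satisfies

$$
h=\int_0^\infty e^{-\alpha t}Q_t\Omega\,dt,\qquad(\alpha-L-B)h=\Omega .\tag{10}
$$

Appendix A justifies this step. Writing $\Gamma=\langle\Omega,h\rangle$ and using Eq. (9), we find

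$$
\sigma=\langle v,(\alpha-\mathcal L)\omega\rangle=\alpha\langle v,\omega\rangle+\Gamma .\tag{11}
$$

### C. Proof of Theorem 1

We compare $\Gamma$ with $G_\lambda=\langle\Omega,(\lambda-L)^{-1}\Omega\rangle$. Let $g=(\lambda-L^*)^{-1}\Omega$, where $L^*$ is the adjoint in $L^2(\mu)$. Since $L^*$ generates a contraction semigroup,

$$
G_\lambda=\langle(\lambda-L^*)g,g\rangle\ge\lambda\|g\|^2 .
$$

Equation (10) can be rewritten as $(\lambda-L)h=\Omega+(\lambda-\alpha+B)h$. Pairing it with $g$ gives

$$
|\Gamma-G_\lambda|\le\|\lambda-\alpha+B\|\,\|h\|\,\sqrt{G_\lambda/\lambda}.\tag{12}
$$

We also use an elementary fact. Suppose $x,y\ge0$ and $|x-y|\le\delta\sqrt{xy}$. Then each of $x,y$ is at most $\delta^2+2$ times the other. If $\delta=\eta/\sqrt{1-\eta}$, each is at least $1-\eta$ times the other.

*Part (a).* Take $\alpha=\lambda$, which is allowed because $\|Q_t\|\le e^{Mt}$ on vector fields. By Eq. (8), $\langle v,\omega\rangle\ge(\lambda-M)\|\omega\|^2\ge0$. Hence $\sigma\ge\Gamma$.

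Equations (8) and (10) give $\Gamma\ge(\lambda-2M)\|h\|^2$. With $\eta=2M/\lambda$, Eq. (12) becomes

$$
|\Gamma-G_\lambda|\le\frac{\eta}{\sqrt{1-\eta}}\sqrt{\Gamma G_\lambda}.\tag{13}
$$

Thus $\Gamma\ge(1-\eta)G_\lambda$, which proves Eq. (4).

*Part (b).* By the Cauchy–Schwarz inequality and (S), $\|Q_t\|\le C_0e^{-mt}$ on vector fields. We may therefore take $\alpha=0$. Then $\sigma=\Gamma$, which is Eq. (5).

The same decay gives $\|\omega\|\le(K/M)\sqrt\sigma$. By Eq. (8),

$$
\|\nabla\omega\|^2=\langle v,\omega\rangle+\langle\omega,(Db)^{\mathsf T}\omega\rangle\le\frac{(K+K^2)\sigma}{M}.
$$

Hence $\|h\|^2\le2\|\nabla\omega\|^2\le4K^2\sigma/M$. For $\lambda=4M$, Eq. (12) now gives $|\sigma-G|\le6K\sqrt{\sigma G}$. It follows that $\sigma\le(36K^2+2)G\le38K^2G$. The lower bound in Eq. (6) is part (a).

*Part (c).* Here (S) holds with $C_0=1$ and $m=(1-\eta)\lambda/2$, so we again take $\alpha=0$ and have $\Gamma=\sigma$. The hypothesis gives $\|\lambda+B\|\le\eta\lambda$. Equations (8) and (10) then give $\sigma\ge(1-\eta)\lambda\|h\|^2$. Thus Eq. (12) reduces to Eq. (13), and Eq. (7) follows. ∎

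### D. Decomposition into pairs

Equation (3) splits as

$$
G_\lambda=\sum_{i<j}G_\lambda^{ij},\qquad G^{ij}_\lambda=\big\langle\Omega_{ij},(\lambda-L)^{-1}\Omega_{ij}\big\rangle .
$$

By Eq. (8), each term is nonnegative, and it vanishes only if $\Omega_{ij}\equiv0$. In particular, $G_\lambda=0$ exactly when $b$ is a gradient.

For a set $\mathcal I$ of pairs, let $G^{\mathcal I}_\lambda$ be the corresponding partial sum. For $\lambda>2M$ we obtain the hierarchy

$$
\sigma\ \ge\ \Big(1-\frac{2M}\lambda\Big)G_\lambda\ \ge\ \Big(1-\frac{2M}\lambda\Big)G^{\mathcal I}_\lambda .\tag{14}
$$

Although $\Omega_{ij}$ depends on all $d$ coordinates, we show next that $G^{ij}_\lambda$ can be measured from coordinates $i$ and $j$ alone.

## III. Estimator of the entropy production rate

### A. General idea and definition

Suppose that positions are recorded at interval $\tau$ for a total time $T$. Divide the record into $n=\lfloor T/3\tau\rfloor$ windows of three steps each. If $\xi_1,\xi_2,\xi_3$ are the displacements in window $k$, define

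$$
\psi_k=\frac{\xi_1\wedge\xi_2+\xi_2\wedge\xi_3+\xi_3\wedge\xi_1}{2\tau^2},\qquad(x\wedge y)_{ij}=x_iy_j-x_jy_i .\tag{15}
$$

Thus $\psi_k$ is the oriented area of the triangle formed by three successive velocities. It is very noisy, but has three useful properties.

- It does not change when a constant is added to the velocities, so the local value of the drift cancels.
- Its conditional mean is a local average of $\Omega$.
- Its leading noise has mean zero even when the total displacement of the window is fixed. This noise is therefore almost uncorrelated with the later motion.

These properties allow us to replace $\Omega(X_t)$ by $\psi_k$ in Eq. (3). With $\ell=\lceil\ln(1/\lambda\tau)/(3\lambda\tau)\rceil$, we define

$$
\widehat G_\lambda=\sum_{l=2}^{\ell}\frac{3\tau\,e^{-3\lambda l\tau}}{n-l}\sum_{k=0}^{n-l-1}\psi_k\cdot\psi_{k+l}.\tag{16}
$$

Restricting the product $\psi_k\cdot\psi_{k+l}$ to the pairs in $\mathcal I$ defines $\widehat G^{\mathcal I}_\lambda$. This uses only the coordinates that occur in $\mathcal I$.

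No function is fitted, and the computation takes $O(n\ell d^2)$ operations. Reversing the $n$ windows in time changes the sign of every $\psi_k$ and reverses their order. The estimator is therefore invariant under time reversal.

### B. Required amount of data

For the error bound we need only a mixing condition, the Poincaré inequality

**(P)** $\ \mathrm{Var}_\mu f\le t_P\|\nabla f\|^2$.

Condition (S) implies (P) with $t_P=C_0^2/m\le K^2/M$. Indeed, $\nabla P_tf=Q_t\nabla f$, and therefore

$$
\mathrm{Var}_\mu f=2\int_0^\infty\|\nabla P_tf\|^2dt\le\frac{C_0^2}{m}\|\nabla f\|^2 .
$$

**Theorem 2.** *Assume (A) and (P). Let $\lambda\ge4M/3$ and $p=\max(1,\lambda t_P)$. Suppose that $p\lambda\tau\le1/10$ and $\lambda T\ge(\lambda\tau)^{-2}$. Then, for every set $\mathcal I$ of pairs,*

$$
\Big(\mathbb E\big|\widehat G^{\mathcal I}_\lambda-G^{\mathcal I}_\lambda\big|^2\Big)^{1/2}\le C\lambda d^2\left(\sqrt{p\lambda\tau}+\frac1{\lambda\tau\sqrt{\lambda T}}\right),\tag{17}
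$$

*where $C$ is a universal constant.*

The proof is given in Appendix B. Together with Theorem 1, it yields the following guarantee.

**Corollary.** *Assume (A) and (S), and let $0<\varepsilon\le1$. There are universal constants $c_1,c_2>0$ such that the choice*

$$
\lambda=4M,\qquad M\tau=c_1\frac{\varepsilon^2}{K^2d^4},\qquad MT\ge c_2\frac{K^4d^{12}}{\varepsilon^6}
$$

*gives, with probability at least $0.99$,*

$$
\tfrac12\big(\widehat G_\lambda-\varepsilon M\big)\ \le\ \sigma\ \le\ 38K^2\big(\widehat G_\lambda+\varepsilon M\big).\tag{18}
$$

*Proof.* We have $p\le4K^2$. Choosing $c_1$ small and then $c_2$ large makes the right-hand side of Eq. (17) at most $\varepsilon M/10$. Chebyshev's inequality and Eq. (6) give the result. ∎

The only prior information needed is the diffusion matrix and upper bounds on $M$ and $K$. The left inequality in Eq. (18) does not need (S). It holds under (A) and (P), with $p$ in place of $K^2$ in the choice of $\tau$ and $T$.

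If the diffusion matrix is diagonal, the reduction to Eq. (2) rescales each coordinate separately. Any two observed coordinates then give a lower bound on $\sigma$ through Eq. (14). Under (S), summing over all pairs determines the total dissipation within the factor in Eq. (6). The pairs may even be recorded in separate experiments, at the cost of a further polynomial factor in the amount of data.

## IV. Systems in which currents cannot be learned

### A. Statement

As $\tau\to0$, the right-hand side of Eq. (1) becomes [3]

$$
\tilde\sigma[c]=\frac{\langle c,v\rangle^2}{\|c\|^2}.
$$

We give the learner a continuously observed training trajectory, unlimited computation, and the exact value of $\tilde\sigma$ for the field that it selects.

**Theorem 3.** *Let $0<\eta\le1/2$ and $1\le k\le d-2$. There is a finite family of drifts satisfying (A) and $\|Db+I\|\le\eta$, all with the same entropy production rate $\sigma\asymp\eta^2d/k^3$, with the following properties. Draw a drift uniformly from the family, and observe a stationary training trajectory of length $T$.*

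*(a) Every nonzero field $\hat c\in L^2(\mu)$ computed from the training trajectory satisfies*

$$
\mathbb E\,\tilde\sigma[\hat c]\le2^{-k}(T\sigma+2)\,\sigma .\tag{19}
$$

*(b) Let a new stationary trajectory of length $s$ from the same system be played forward or backward with equal probability. Every classifier built from the training trajectory identifies the direction with probability at most*

$$
\frac12+C(1+s)\sqrt{d\,k^3\,2^{-k}(T\sigma+2)} .\tag{20}
$$

*The constant $C$ and the constants in $\asymp$ are universal.*

For $k=\lfloor d^{1/3}\rfloor$ and fixed $\eta$, the rate $\sigma$ is of order one, and learning requires a time of order at least $2^{d^{1/3}}/\mathrm{poly}(d)$. For $k=d-2$, we have $\sigma\asymp\eta^2/d^2$, and learning requires $2^d/\mathrm{poly}(d)$.

In both cases, Theorems 1(c) and 2 apply with $\lambda=2$. They determine $\sigma$ with relative error $O(\eta)$ from $\mathrm{poly}(d,1/\eta)$ data points. Dissipation can thus be measured long before the direction of time can be learned.

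### B. The model

Split the coordinates into $\lfloor d/(k+2)\rfloor$ blocks $(z,y)\in\mathbb R^2\times\mathbb R^k$. Any remaining coordinates are left unperturbed. Fix a nonzero, smooth, compactly supported field $u(z)=\chi(|z|^2)(-z_2,z_1)$.

Let $\rho(y)$ be the convolution of

$$
\min\Big\{\frac1k,\ \Big(\min_i|y_i|-\frac2k\Big)_+\Big\}
$$

with a smooth radial probability density supported in the ball of radius $1/k$. Then $\rho$ is $1$-Lipschitz and even in every coordinate, with $0\le\rho\le1/k$. It vanishes when $\min_i|y_i|\le1/k$. It equals $1/k$ when $\min_i|y_i|\ge4/k$, an event whose standard Gaussian probability is bounded below uniformly in $k$.

Let the index $\nu$ specify a block and an orthant of its $y$-space. There are $N=\lfloor d/(k+2)\rfloor2^k$ indices. Define $v_\nu$ to have $z$-component $c_0\eta\,\rho(y)u(z)$ in that block when $y$ lies in that orthant, and to vanish otherwise. Our family is

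$$
b_\theta(x)=-x+v_\theta(x),\qquad v_\theta=\sum_\nu\theta_\nu v_\nu,\qquad\theta\in\{\pm1\}^N .
$$

Each block contains a vortex whose sense of rotation depends on the signs of $k$ other coordinates.

The Jacobian of $v_\theta$ is block diagonal, and its norm is at most $\eta$ for a small universal $c_0$. The standard Gaussian density $\mu$ satisfies $\nabla\cdot(\mu v_\theta)=0$. It is therefore stationary, with mean local velocity $v_\theta$. The fields $v_\nu$ are orthogonal and have equal norms, so

$$
\sigma=N\|v_\nu\|^2\asymp\eta^2d/k^3 .
$$

Time reversal replaces $\theta$ by $-\theta$.

### C. Proof of Theorem 3

We use a standard change-of-measure argument [18]. Denote the training trajectory by $Y$, and condition on any internal randomness of the learner. By Girsanov's theorem, the relative entropy of $Y$ with respect to the stationary process with drift $-x$ is $T\sigma/4$, for every $\theta$.

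Suppose that a function $\Phi(Y,\theta)$ satisfies, for each fixed $Y$ and uniform $\theta$,

$$
\mathbb E_\theta\,e^{t\Phi}\le e^{t^2a^2/2}\qquad\text{for all }t\in\mathbb R .
$$

Averaging over a Gaussian $t$ gives $\mathbb E_\theta\,e^{\Phi^2/4a^2}\le\sqrt2$. The Donsker–Varadhan inequality then shows that, under the true joint law of $(Y,\theta)$,

$$
\mathbb E\,\Phi^2\le4a^2\Big(\frac{T\sigma}4+\ln\sqrt2\Big)\le a^2(T\sigma+2).\tag{21}
$$

For (a), take $\Phi=\langle\hat c,v_\theta\rangle/\|\hat c\|$. This is linear in $\theta$. Bessel's inequality allows the choice $a^2=\sigma/N$, and Eq. (21) gives Eq. (19).

For (b), let $F$ be the set of test paths classified as forward. The success probability is $(1+\Phi)/2$, where

$$
\Phi=\mathbb P_\theta(F)-\mathbb P_{-\theta}(F).
$$

For fixed $Y$, this is odd in $\theta$ and so has mean zero.

Call the part of an orthant where $\min_i|y_i|\ge1/k$ its core. Two systems that differ only in $\theta_\nu$ can be coupled to coincide until $y$ enters the core of $\nu$. In every system, the $y_i$ are independent stationary Ornstein–Uhlenbeck processes.

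A passage between two cores requires some $y_i$ to cross $[-1/k,1/k]$. By the upcrossing inequality, each coordinate does so $O(k(1+s))$ times on average during time $s$. The mean number of cores visited in a block is therefore $O(k^2(1+s))$. By symmetry, a given core is visited with probability at most $q=Ck^2(1+s)2^{-k}$.

Flipping one sign thus changes $\Phi$ by at most $2q$. The bounded differences inequality [18] allows the choice $a^2=Nq^2$, and Eq. (21) gives Eq. (20). ∎

## V. Conclusions

For stable overdamped systems with a Lipschitz drift and known constant diffusion matrix, the entropy production rate is comparable to the integrated autocorrelation of the vorticity. The comparison depends only on the condition number. The autocorrelation can be measured from polynomially many positions, even in systems where learning the optimal current of the short-time TUR takes exponentially many.

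The results have limits. The exponents in the Corollary are large and have not been optimized, and fine time resolution is assumed. Some stability or topological condition is needed for an upper bound in terms of vorticity: a constant force on a ring dissipates with $\Omega=0$. Theorem 3 concerns learned currents and classifiers, and does not exclude other time-symmetric methods. For example, the decomposition of Ref. [12] would apply to that family if its density were known to be Gaussian.

The exact formula (5) contains the Jacobian $J_t$, which our statistic does not measure. Whether $\sigma$ can be estimated to arbitrary relative accuracy from polynomial data, for all systems with a bounded condition number, remains open. State-dependent diffusion matrices and Markov jump processes are further natural cases to study.

## Appendix A: Details of the operators

**The stationary density.** By ellipticity, $\mu$ is smooth and positive. We use the following theorem of Bogachev and Röckner [19]: if a probability density $\mu$ is stationary for $\nabla^2+b\cdot\nabla$ and $b\in L^2(\mu)$, then

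$$
\|\nabla\ln\mu\|\le\|b\| .\tag{A1}
$$

In particular, $v\in L^2(\mu)$.

Truncate $\ln\mu$ smoothly at large absolute values, and then cut it off in space. This gives functions $\phi_r\in C_c^\infty$ with $\nabla\phi_r\to\nabla\ln\mu$ in $L^2(\mu)$. Consequently,

$$
w_r:=b-\nabla\phi_r\to v\ \text{ in }L^2(\mu),\qquad\operatorname{curl}w_r=\Omega .\tag{A2}
$$

**Domains.** Let $\mathcal S$ be the space of smooth fields that grow at most polynomially, together with all their derivatives. The noise is additive, so the spatial derivatives of the flow are bounded by deterministic constants on bounded time intervals. Hence $P_t$ and $Q_t$ preserve $\mathcal S$.

A dense invariant subspace of the domain of a generator is a core. Thus $\mathcal S$ is a core for $L$ and $\mathcal L$. Since $\mu$ has all moments, spatial cutoffs show that $C_c^\infty$ is also a core. Itô's formula identifies the generators stated in Sec. II B.

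For $f\in C_c^\infty$, Eq. (8) follows from $\int L|f|^2\,d\mu=0$. It shows that $\nabla$ and $\operatorname{curl}$ are continuous from the graph norm of $L$ to $L^2(\mu)$. Equations (8) and (9) therefore extend to the domain of $L$.

**Proof of Eq. (10).** Apply the assumed decay of $e^{-\alpha t}Q_t$ to both $w_r$ and $\mathcal Lw_r$. This shows that $e^{-\alpha t}Q_tw_r$ decays exponentially in the graph norm. Its curl is $e^{-\alpha t}Q_t\Omega$, which therefore decays exponentially in $L^2(\mu)$. Moreover,

$$
\operatorname{curl}\,(\alpha-\mathcal L)^{-1}w_r=\int_0^\infty e^{-\alpha t}Q_t\Omega\,dt .
$$

The right-hand side does not depend on $r$. By Eq. (A2), the left-hand side converges to $\operatorname{curl}\,(\alpha-\mathcal L)^{-1}v=h$.

Finally, the integral over $[0,s]$ lies in the domain of $\mathcal L$, and $\alpha-\mathcal L$ maps it to $\Omega-e^{-\alpha s}Q_s\Omega$. Letting $s\to\infty$ and using that $\mathcal L$ is closed proves Eq. (10).

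## Appendix B: Details of the estimator

We prove Theorem 2. Rescaling time by $\lambda$ and space by $\sqrt\lambda$, we may assume $\lambda=1$, $M\le3/4$ and $p\tau\le1/10$. The hypotheses imply $n\ge2\ell$.

The symbol $\lesssim$ hides universal constants, and $\|\cdot\|_q$ is the $L^q$ norm for the stationary process, with $q\le8$. We write the proof for all pairs. Restriction to $\mathcal I$ is an orthogonal projection that commutes with $P_t$, and every estimate below survives it.

### 1. Expansion of one window

Stationarity gives $\int b\,d\mu=0$, so (P) implies $\|b\|^2\le pd$. Under (P), Lipschitz functions have exponential tails on the scale $\sqrt{t_P}$ [20]. Applying this to $|b|$, we obtain

$$
\|b\|_q\lesssim\sqrt{pd},\qquad\sup_x|\Omega(x)|\le\sqrt{2d},
$$

where the second bound follows from $\|Db\|\le1$.

Let $Z_s=X_0+s\,b(X_0)+\sqrt2W_s$. For $0\le s\le3\tau$,

$$
\|X_s-X_0\|_q+\|Z_s-X_0\|_q\lesssim\sqrt{d\tau},\qquad\|X_s-Z_s\|_q\lesssim\sqrt d\,\tau^{3/2}.\tag{B1}
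$$

For $a=1,2,3$, put $I_a=[(a-1)\tau,a\tau]$ and define

$$
w_a=\sqrt2\,\big(W_{a\tau}-W_{(a-1)\tau}\big),\qquad\zeta_a=\int_{I_a}\big(b(Z_s)-b(X_0)\big)\,ds .
$$

Then $\xi_a=\tau b(X_0)+w_a+\zeta_a+r_a$, where

$$
\|w_a\|_q\lesssim\sqrt{d\tau},\qquad\|\zeta_a\|_q\lesssim\sqrt d\,\tau^{3/2},\qquad\|r_a\|_q\lesssim\sqrt d\,\tau^{5/2}.
$$

The common term $\tau b(X_0)$ cancels in Eq. (15). Hence $\psi_0=\mathcal N+\mathcal H+\mathcal E$, where, with indices modulo three,

$$
\mathcal N=\frac1{2\tau^2}\sum_aw_a\wedge w_{a+1},\qquad
\mathcal H=\frac1{2\tau^2}\sum_a\zeta_a\wedge(w_{a+1}-w_{a-1}).
$$

Using $|x\wedge y|\le|x||y|$, we find

$$
\|\mathcal N\|_4\lesssim d/\tau,\qquad\|\mathcal H\|_4\lesssim d,\qquad\|\mathcal E\|_4\lesssim d\tau .\tag{B2}
$$

Exchanging $w_1$ and $w_2$ preserves their joint law and $Z_{3\tau}$, and changes the sign of $\mathcal N$. Therefore

$$
\mathbb E[\mathcal N\mid X_0,Z_{3\tau}]=0 .\tag{B3}
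$$

Gaussian integration by parts gives

$$
\mathbb E_x\big[b(Z_s)\wedge w_a\big]=-2\,\big|I_a\cap[0,s]\big|\;\big(e^{s\nabla^2}\Omega\big)\big(x+s\,b(x)\big).
$$

In $\mathcal H$, the term $a=1$ has mean zero because both overlaps vanish. The term $a=3$ has mean zero because the two overlaps are equal. The remaining term gives

$$
\mathbb E_x\mathcal H=\widetilde\Omega(x):=\frac1\tau\int_\tau^{2\tau}\big(e^{s\nabla^2}\Omega\big)\big(x+s\,b(x)\big)\,ds .\tag{B4}
$$

Thus $\sup|\widetilde\Omega|\le\sqrt{2d}$, and $\bar\psi(x):=\mathbb E_x\psi_0$ satisfies

$$
\|\bar\psi-\widetilde\Omega\|_4\lesssim d\tau,\qquad\|\bar\psi\|_4\lesssim d .\tag{B5}
$$

### 2. Variance

Write the estimator as

$$
\widehat G_1=\frac1n\sum_{k=0}^{n-1}\psi_k\cdot y_k,\qquad
y_k=\sum_{l=2}^{\min(k,\ell)}\frac n{n-l}\,3\tau e^{-3l\tau}\,\psi_{k-l}.
$$

The variables $D_k=\psi_k-\bar\psi(X_{3k\tau})$ are martingale differences, with $\|D_k\|_4\lesssim d/\tau$. The weights in $y_k$ have sum $O(1)$ and sum of squares $O(\tau)$. Burkholder's inequality in Hilbert space, whose constant does not depend on the dimension, and Eq. (B5) give

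$$
\|y_k\|_4\lesssim d+\sqrt\tau\,\frac d\tau\lesssim\frac d{\sqrt\tau}.\tag{B6}
$$

The variables $D_k\cdot y_k$ are again martingale differences. Their average has standard deviation

$$
\lesssim d^2\tau^{-3/2}n^{-1/2}\lesssim\frac{d^2}{\tau\sqrt T}.
$$

The remaining terms $U_k=\bar\psi(X_{3k\tau})\cdot y_k$ satisfy $\|U_k\|_2\lesssim d^2/\sqrt\tau$. Each depends on a time interval of length at most $3\ell\tau$.

By Eq. (8) and (P), $P_t$ contracts mean-zero functions by $e^{-t/p}$. The Markov property then bounds the correlation of two such terms by $e^{-t/p}$ when their intervals are separated by a time $t$. Their average therefore has standard deviation

$$
\lesssim\frac{d^2}{\sqrt\tau}\sqrt{\frac{p+\ln(1/\tau)}T}\lesssim\frac{d^2}{\tau\sqrt T}.
$$

This gives the second term in Eq. (17).

### 3. Bias

By stationarity and the Markov property,

$$
\mathbb E\widehat G_1=\mathbb E\big[\bar\psi(X_{3\ell\tau})\cdot y\big],\qquad y=\sum_{l=2}^\ell3\tau e^{-3l\tau}\psi_{\ell-l}.
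$$

The bound (B6) also holds for $y$. By Eq. (B5), replacing $\bar\psi$ with $\widetilde\Omega$ costs $O(d^2\sqrt\tau)$. Hence

$$
\mathbb E\widehat G_1=\mathbb E\big[\psi_0\cdot f(X_{3\tau})\big]+O(d^2\sqrt\tau),\qquad
f=\sum_{l=2}^\ell3\tau e^{-3l\tau}P_{3(l-1)\tau}\widetilde\Omega .\tag{B7}
$$

*Removing the noise.* For a bounded field $\varphi$ and a unit vector $e$, the Bismut–Elworthy–Li formula [21] reads

$$
\partial_eP_t\varphi(x)=\frac1{\sqrt2\,t}\,\mathbb E_x\Big[\varphi(X_t)\int_0^tJ_se\cdot dW_s\Big].
$$

It implies

$$
\mathrm{Lip}(P_t\varphi)\le\frac{e^{Mt}}{\sqrt{2t}}\sup|\varphi| .\tag{B8}
$$

Since $M\le3/4$, both $\sup|f|$ and $\mathrm{Lip}(f)$ are $O(\sqrt d)$. Equations (B1)–(B4) now give

$$
\begin{aligned}
\big|\mathbb E[\mathcal N\cdot f(X_{3\tau})]\big|&=\big|\mathbb E\big[\mathcal N\cdot\big(f(X_{3\tau})-f(Z_{3\tau})\big)\big]\big|\lesssim d^2\sqrt\tau,\\
\big|\mathbb E[\mathcal H\cdot f(X_{3\tau})]-\langle\widetilde\Omega,f\rangle\big|&=\big|\mathbb E\big[\mathcal H\cdot\big(f(X_{3\tau})-f(X_0)\big)\big]\big|\lesssim d^2\sqrt\tau,\\
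\big|\mathbb E[\mathcal E\cdot f(X_{3\tau})]\big|&\lesssim d^{3/2}\tau .
\end{aligned}
$$

Therefore $\mathbb E\widehat G_1=\langle\widetilde\Omega,f\rangle+O(d^2\sqrt\tau)$.

*Replacing the sum by an integral.* Let $R=(1-L)^{-1}=\int_0^\infty e^{-t}P_t\,dt$. For $0\le s\le3\tau$, Eqs. (B1) and (B8) give

$$
\|P_{t+s}\widetilde\Omega-P_t\widetilde\Omega\|\le\mathrm{Lip}(P_t\widetilde\Omega)\,\|X_s-X_0\|_2\lesssim d\sqrt\tau\,\frac{e^{Mt}}{\sqrt t}.
$$

The ranges $t<3\tau$ and $t>3\ell\tau$ contribute $O(\sqrt d\,\tau)$ to $R\widetilde\Omega$. The discretization of $e^{-t}$ contributes the same order. Hence $\|f-R\widetilde\Omega\|\lesssim d\sqrt\tau$, and

$$
\mathbb E\widehat G_1=\langle\widetilde\Omega,R\widetilde\Omega\rangle+O(d^2\sqrt\tau).\tag{B9}
$$

*Removing the spatial average.* We have no quantitative control on the continuity of $\Omega$, so we use a weak norm. Put

$$
b_\tau=\frac1\tau\int_\tau^{2\tau}e^{s\nabla^2}b\,ds,\qquad w=b_\tau-b .
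$$

Then $\sup|w|\lesssim\sqrt{d\tau}$. For $s\ge\tau$, the field $e^{s\nabla^2}\Omega$ has Lipschitz constant $O(\sqrt{d/\tau})$. It follows from Eq. (B4) that

$$
\|\widetilde\Omega-\operatorname{curl}b_\tau\|\lesssim\sqrt{d/\tau}\;\tau\,\|b\|\lesssim d\sqrt{p\tau}.
$$

Write $\|h\|_{H^1}^2=\|h\|^2+\|\nabla h\|^2$. For an antisymmetric field $h\in C_c^\infty$, integration by parts and Eq. (A1) give

$$
|\langle\operatorname{curl}w,h\rangle|\lesssim\sup|w|\,\big(\sqrt d\,\|\nabla h\|+\|\nabla\ln\mu\|\,\|h\|\big)\lesssim d\sqrt{p\tau}\,\|h\|_{H^1}.
$$

Consequently, $\delta\Omega=\widetilde\Omega-\Omega$ satisfies

$$
|\langle\delta\Omega,h\rangle|\lesssim d\sqrt{p\tau}\,\|h\|_{H^1}
$$

for every $h$ in the domain of $L$.

By Eq. (8), $\|R\varphi\|_{H^1}^2=\langle\varphi,R\varphi\rangle$. This gives $\|R\,\delta\Omega\|_{H^1}\lesssim d\sqrt{p\tau}$ and $\|R\Omega\|_{H^1}\le\|\Omega\|\lesssim\sqrt d$. Therefore

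$$
\big|\langle\widetilde\Omega,R\widetilde\Omega\rangle-G_1\big|=\big|\langle\widetilde\Omega,R\,\delta\Omega\rangle+\langle\delta\Omega,R\Omega\rangle\big|\lesssim d^{3/2}\sqrt{p\tau}.
$$

Together with Eq. (B9), this bounds the bias by $Cd^2\sqrt{p\tau}$. Restoring the units proves Eq. (17). ∎

## References

[1] U. Seifert, Rep. Prog. Phys. **75**, 126001 (2012).

[2] A. C. Barato and U. Seifert, Phys. Rev. Lett. **114**, 158101 (2015); T. R. Gingrich, J. M. Horowitz, N. Perunov, and J. L. England, Phys. Rev. Lett. **116**, 120601 (2016).

[3] S. Otsubo, S. Ito, A. Dechant, and T. Sagawa, *Estimating entropy production by machine learning of short-time fluctuating currents*, arXiv:2001.07460.

[4] J. Li, J. M. Horowitz, T. R. Gingrich, and N. Fakhri, Nat. Commun. **10**, 1666 (2019).

[5] S. K. Manikandan, D. Gupta, and S. Krishnamurthy, Phys. Rev. Lett. **124**, 120603 (2020).

[6] T. Van Vu, V. T. Vo, and Y. Hasegawa, Phys. Rev. E **101**, 042138 (2020).

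[7] A. Frishman and P. Ronceray, Phys. Rev. X **10**, 021009 (2020).

[8] D.-K. Kim, Y. Bae, S. Lee, and H. Jeong, Phys. Rev. Lett. **125**, 140604 (2020); A. Seif, M. Hafezi, and C. Jarzynski, Nat. Phys. **17**, 105 (2021).

[9] N. Ohga, S. Ito, and A. Kolchinsky, Phys. Rev. Lett. **131**, 077101 (2023); P. Raux, A. M. Maier, and U. Seifert, arXiv:2608.03619.

[10] A. Dechant, *Upper bounds on entropy production in diffusive dynamics*, arXiv:2306.00417.

[11] I. Di Terlizzi *et al.*, Science **383**, 971 (2024).

[12] I. Di Terlizzi, Phys. Rev. Lett. **135**, 237101 (2025); M. Baiesi and I. Di Terlizzi, arXiv:2609.39654.

[13] Y.-J. Yang and H. Qian, J. Stat. Phys. **182**, 46 (2021).

[14] A. J. Krener, Stochastics **24**, 393 (1988); J. M. C. Clark, *A local characterization of reciprocal diffusions*, in *Applied Stochastic Analysis* (Gordon and Breach, 1991).

[15] A. Ghanta, J. C. Neu, and S. Teitsworth, Phys. Rev. E **95**, 032128 (2017).

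[16] B. Helffer and J. Sjöstrand, J. Stat. Phys. **74**, 349 (1994).

[17] P. Constantin and G. Iyer, Commun. Pure Appl. Math. **61**, 330 (2008).

[18] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013).

[19] V. I. Bogachev and M. Röckner, J. Funct. Anal. **133**, 168 (1995).

[20] M. Gromov and V. D. Milman, Am. J. Math. **105**, 843 (1983).

[21] K. D. Elworthy and X.-M. Li, J. Funct. Anal. **125**, 252 (1994).
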